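\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal variance reduction for stochastic optimization\\ with L\'evy-type inputs of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stratified sampling lowers the sample complexity of derivative-free stochastic optimization when the random input has light tails and few components. We determine what any sampling method can achieve when the input is a L\'evy process observed at $q$ dates. The process has no Gaussian part, stable-like small jumps of index $\alpha\in(0,2)$, and a finite moment of some order above one. We prove that the minimax mean squared error of estimating the mean of a Lipschitz function from $n$ evaluations has order $n^{-1-2/q}k^{-2-2/\alpha}$, where $k\le q$ is an effective dimension determined by $(eq/k)^k\approx n$. The constants depend on neither $n$ nor $q$. Every stratification loses a factor of order at least $k^2$, and no method improves on the order $1/n$ once $q$ is a power of $n$. The optimal order is attained by an unbiased estimator, which yields a sample complexity bound for nonconvex optimization that is uniform in $q$.
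\end{abstract}

{\it Keywords:} Stochastic optimization, Stratified sampling, L\'evy processes, Heavy tails, Control variates, Minimax rates.

\section{Introduction}

Derivative-free stochastic optimization algorithms spend most of their budget on Monte Carlo (MC) estimates of the objective function. Adaptive sampling trust-region methods keep the standard error of these estimates below the squared trust-region radius (Shashaani et al., 2018; Ha et al., 2024). Their sample complexity is therefore governed by the rate at which the variance of an estimate decays with the sample size $n$.

Amici et al.\ (2026) accelerate this decay by stratifying a $q$-dimensional input. They obtain a variance of order $n^{-1-2/q}$ when the inverse transform has a bounded gradient, and slower rates for light-tailed inputs with unbounded support. They leave heavy-tailed inputs of L\'evy type as an open direction, and offer a heuristic for large $q$. Both issues raise the same questions: how much variance can be removed, and is stratification the right way to remove it?

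The closest general results are due to Dereich et al.\ (2006) and Creutzig et al.\ (2009), who bound the minimax error for Lipschitz functions in terms of quantization errors. For fixed $q$, and under moment conditions, they recover the mean squared error $n^{-1-2/q}$ of Bakhvalov (1959). However, their upper and lower constants differ by a factor of order at least $q^2$, and a limit for fixed $q$ does not describe sample sizes below $2^q$. For Brownian paths they place the mean squared error between $n^{-1}(\log n)^{-3}$ and $n^{-1}(\log n)^{-1}$. Strata built from quantizers are studied by Corlay and Pag\`es (2015), and the quantization of L\'evy paths in $L^p$ by Aurzada and Dereich (2009). Multilevel methods for L\'evy models (Dereich and Heidenreich, 2011) address a different resource, namely the cost of simulating each path.

In this work we answer both questions for L\'evy inputs, up to constant factors and for all $n$ and $q$ simultaneously.

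\subsection{Applications}

L\'evy processes are standard models of log-returns (Schoutens, 2003). A contract or a trading rule that is monitored at $q$ dates depends on a $q$-dimensional vector. Its payoff is often a Lipschitz function of the terminal value, the average, the running maximum or the drawdown, all of which are Lipschitz in the maximum norm. The same is true of the workload in a queue with L\'evy input. With weekly or daily monitoring, $2^q$ exceeds any simulation budget, so the dependence on $q$ matters as much as the exponent of $n$.

The rest of this section states the problem and the results. Section~\ref{sec:prelim} collects the analytic tools. Section~\ref{sec:main} proves the upper and lower bounds, derives the sample complexity, and gives the comparison with stratified sampling. Section~\ref{sec:impl} comments on implementation, and Section~\ref{sec:concl} concludes.

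\subsection{Problem Statement}

Let $L$ be a real L\'evy process with L\'evy measure $\nu$, and set $X=(L_{1/q},L_{2/q},\dots,L_1)$.

\begin{assumption}\label{ass}
$L$ has no Gaussian part, and $\int_{|x|\ge1}|x|^\beta\nu(dx)<\infty$ for some $\beta>1$. There are $\alpha\in(0,2)$ and $c,C>0$ such that, on each of $(0,1)$ and $(-1,0)$, either $\nu$ vanishes or it has a twice continuously differentiable density with
\[
c|x|^{-1-\alpha}\le\nu(x)\le C|x|^{-1-\alpha},\qquad (\log\nu)''(x)\le Cx^{-2}.
\]
It does not vanish on both intervals.
\end{assumption}

This covers the normal inverse Gaussian and Meixner processes ($\alpha=1$), CGMY processes of any index in $(0,2)$, and stable processes with $1<\alpha<2$. The variance of $X$ may be infinite.

Let $\|\cdot\|$ be the maximum norm on $\RR^q$, and let $\mcG$ be the class of functions that are $1$-Lipschitz in this norm. We consider the problem
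\begin{equation}\label{eq:opt}
\min_{\theta\in\RR^d}\ f(\theta):=\E F(\theta,X),\qquad F(\theta,\cdot)\in\mcG .
\end{equation}
The best accuracy that can be guaranteed for an estimate of the objective function is
\[
v(n,q):=\inf_{\tilde f}\ \sup_{g\in\mcG}\ \E\big(\tilde f(g)-\E g(X)\big)^2 .
\]
The infimum is over all randomized methods $\tilde f$ that evaluate $g$ at no more than $n$ points of $\RR^q$. They may be adaptive, biased and nonlinear. The law of $X$ is known, and only evaluations of $g$ are counted.

\subsection{Our Contributions}

Set $\varphi(k):=k\log(eq/k)$, which is increasing on $(0,q]$. The \emph{effective dimension} $k=k(n,q)$ is the largest integer in $[1,q]$ with $\varphi(k)\le\log n$, and $k=1$ if there is none. Roughly, it is the number of jumps whose dates can be enumerated with $n$ evaluations. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is
\begin{equation}\label{eq:main}
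v(n,q)\ \asymp\ n^{-1-2/q}\,k^{-2-2/\alpha},\qquad n\ge5,\quad q\ge1,
\end{equation}
with constants that depend only on the law of $L$. We draw three conclusions.
\begin{itemize}
\item Heavy tails do not slow the optimal rate. For fixed $q$, the order $n^{-1-2/q}$ is attained even when $X$ has infinite variance.
\item The order $1/n$ can be improved if and only if $k\to\infty$ or $n^{1/q}\to\infty$, that is, if and only if $q=n^{o(1)}$. This threshold is caused by the jumps: for Brownian motion, a gain persists for every $q$.
\item Stratification is not optimal in high dimension. For every choice of strata and every allocation, the worst-case variance is at least of order $k^2v(n,q)$ (Theorem~\ref{thm:strat}).
\end{itemize}

The main difficulty is the upper bound. Changing the date of a jump displaces $X$ by the full size of the jump, and there are far too many jumps for all dates to be enumerated. We construct a continuous motion that changes many dates at once by passing size back and forth within pairs of jumps. It preserves the law of the process and leaves the path unchanged outside a short interval. This shows that the dependence of a Lipschitz function on the dates is controlled by a space of dimension $e^{\mcO(\varphi(k))}$.

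\section{Preliminaries}\label{sec:prelim}

Assumption~\ref{ass} holds throughout. The constants $c,C>0$ depend only on the law of $L$ and may change from line to line. For random variables, $\|\cdot\|_p$ is the $L^p$ norm and $\dist$ is the distance in $L^2$. The Euclidean norm is $|\cdot|$. We have $\E\|X\|^\beta\le C$ (Sato, 1999, Section~25). We also use the elementary inequalities
\begin{gather}
(a-b)^2\le2\,\big|\,a|a|-b|b|\,\big|,\qquad a,b\in\RR,\label{eq:square}\\
\varphi(tk)\le t\log(e/t)\,\varphi(k),\qquad 0<t\le1,\quad 0<k\le q.\label{eq:phi}
\end{gather}

We begin with a Hermite approximation bound. The Euclidean version follows from the Gaussian Poincar\'e inequality; see Adcock et al.\ (2024) and Bizeul and Klartag (2025). The maximum norm allows a faster decay. The first step of the proof combines the Maurey--Pisier rotation argument (Pisier, 1986) with the squaring device from Cheeger's inequality.

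\begin{lemma}\label{lem:hermite}
Let $c_1,\dots,c_N>0$, and let $G:\RR^N\to\RR$ be $1$-Lipschitz in the norm $\max_j|\xi_j|/c_j$. Let $\hat G(a)$, $a\in\mathbb N_0^N$, be its coefficients in the orthonormal Hermite basis of the standard Gaussian measure, and set $\Lambda(a):=\sum_jc_ja_j^{1/4}$. Then
\[
A(\lambda)^2:=\sum_{\Lambda(a)>\lambda}\hat G(a)^2\le C\lambda^{-2},\qquad\lambda>0.
\]
\end{lemma}

\begin{proof}
Let $H$ be Lipschitz, and let $\xi,\xi'$ be independent standard Gaussian vectors. Obtain $\xi^\vartheta$ from $\xi$ by replacing $\xi_j$ with $\xi_j\cos\vartheta+\xi_j'\sin\vartheta$. The derivative of this coordinate in $\vartheta$ is standard normal and independent of $\xi^\vartheta$. Take $\cos\vartheta=e^{-s}$, apply \eqref{eq:square}, and differentiate $H|H|$ along the rotation. This gives
\[
\sum_a(1-e^{-sa_j})\hat H(a)^2=\tfrac12\E\big(H(\xi)-H(\xi^\vartheta)\big)^2\le2\vartheta\,\E|H\partial_jH| .
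\]
Since $\vartheta\le\min\{\sqrt{2s},\pi/2\}$, we may integrate against $s^{-5/4}ds$, which turns $1-e^{-sa_j}$ into a constant multiple of $a_j^{1/4}$. Multiply by $c_j$, sum over $j$, and use $\sum_jc_j|\partial_jH|\le\mathrm{Lip}(H)$ to obtain
\begin{equation}\label{eq:energy}
\sum_a\Lambda(a)\hat H(a)^2\le C\,\mathrm{Lip}(H)\,\|H\|_2 .
\end{equation}

Let $\mathcal R$ multiply the $a$-th coefficient by $e^{-\Lambda(a)/\lambda}$. By Mehler's formula,
\[
\mathcal RG(\xi)=\E\, G\Big(\big(e^{-\tau_j}\xi_j+\sqrt{1-e^{-2\tau_j}}\,\xi'_j\big)_{j\le N}\Big),
\]
where the $\tau_j$ are independent positive stable variables with $\E e^{-s\tau_j}=\exp(-c_js^{1/4}/\lambda)$. Thus $\mathcal R$ does not increase Lipschitz constants, and $H:=(1-\mathcal R)^2G$ is $4$-Lipschitz.

Fix $\lambda_0$ and set $A^*:=\sup_{u\le\lambda_0}uA(u)<\infty$. For $\lambda\le\lambda_0$,
\[
\|H\|_2^2\le\sum_a\min\{1,\Lambda(a)/\lambda\}^4\hat G(a)^2=\frac4{\lambda^4}\int_0^\lambda u^3A(u)^2du\le\frac{2(A^*)^2}{\lambda^2}.
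\]
The left side of \eqref{eq:energy} is at least $(1-1/e)^4\lambda A(\lambda)^2$. Hence $\lambda^2A(\lambda)^2\le CA^*$. Taking the supremum over $\lambda\le\lambda_0$ gives $A^*\le C$.
\end{proof}

A density $p$ on $\RR$ is \emph{$w$-strongly log-concave} if $p(x)e^{x^2/(2w^2)}$ is log-concave. We use three known facts; see Saumard and Wellner (2014) for a survey.
\begin{enumerate}
\item[(F1)] A sum of $j$ independent $w$-strongly log-concave variables is $w\sqrt j$-strongly log-concave.
\item[(F2)] The increasing map from the standard normal law to a $w$-strongly log-concave law is $w$-Lipschitz (Caffarelli, 2000).
\item[(F3)] If $U,U'$ are independent with log-concave densities, then the law of $U$ given $U+U'=z$ is stochastically nondecreasing in $z$ (Efron, 1965).
\end{enumerate}

\begin{lemma}\label{lem:walk}
Let $S=(S_1,\dots,S_N)$ be the partial sums of independent $w$-strongly log-concave variables. For every $T\ge1$ and every integer $M\ge1$ there is a space $V$ of square-integrable functions of $S$ such that
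\[
\dim V\le e^{CT}M^{8N},\qquad \dist(g(S),V)\le Cw\sqrt N\,T^{-3/2}M^{-1}
\]
for every $g$ that is $1$-Lipschitz in the maximum norm.
\end{lemma}

\begin{proof}
We may construct $V$ on a larger probability space and then take conditional expectations given $S$. By appending steps, we may therefore assume that $N$ is a power of two, at the cost of at most doubling it.

We generate $S$ from $N$ independent standard normal variables by bisection. Let $S_0=0$, and let $S_N$ be an increasing function of the first variable. For a dyadic block $(i,j]$ with midpoint $m$, set
\[
S_m=S_i+\Psi_{ij}(S_j-S_i,\xi_{ij}),
\]
where $\Psi_{ij}(z,\cdot)$ is the increasing map to the law of $S_m-S_i$ given $S_j-S_i=z$. By (F1), this law is $w\sqrt{j-i}$-strongly log-concave. By (F2), $\Psi_{ij}$ is then $w\sqrt{j-i}$-Lipschitz in $\xi$. By (F3), both $\Psi_{ij}(z,\xi)$ and $z-\Psi_{ij}(z,\xi)$ are nondecreasing in $z$. Consequently, changing $S_i$ and $S_j$ by at most $s$ changes $S_m$ by at most $s$.

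Assign the $2^r$ variables of the blocks of length $N2^{-r}$ to level $r$, and the first variable to level $0$. Give every variable of level $r$ the weight
\[
c_r:=\min\{(2^r/T)^{3/4},(2^r/T)^{1/4}\}.
\]
In the norm of Lemma~\ref{lem:hermite}, $g(S)$ has Lipschitz constant at most $2w\sum_r\sqrt{N2^{-r}}\,c_r\le Cw\sqrt{N/T}$. Let $V$ be spanned by the Hermite polynomials with $\Lambda(a)\le TM$. The error bound follows from Lemma~\ref{lem:hermite}.

To bound the dimension, set $\zeta(s):=\sum_{a\ge0}e^{-sa^{1/4}}$. Grouping the terms in runs of length $M^4$ shows that $\zeta(s/M)\le M^4\zeta(s)$. With products over the $N$ variables,
\[
\dim V\le e^T\sum_ae^{-\Lambda(a)/M}=e^T\prod\zeta(c_r/M)\le e^TM^{4N}\prod\zeta(c_r).
\]
We have $\log\zeta(s)\le C\log(2/s)$ for $s\le1$, and $\log\zeta(s)\le Ce^{-s}$ for $s\ge1$. Hence $\sum_r2^{r+1}\log\zeta(c_r)\le CT$.
\end{proof}

The last lemma of this section concerns the rescaled increments $Z_j:=q^{1/\alpha}(X_j-X_{j-1})-b_q$, where $X_0=0$. They are independent, with L\'evy measure $\nu_q(A)=q^{-1}\nu(q^{-1/\alpha}A)$. We choose the constant $b_q$ so that $Z_1=Z'+Z''$, where $Z'$ is the compensated sum of the jumps in $[-1,1]$ and $Z''$ is the sum of the other jumps.

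\begin{lemma}\label{lem:incr}
Uniformly in $q$, the following statements hold.
\begin{enumerate}
\item[(a)] $Z_1$ has a continuously differentiable density $p$, with $\sup p\le\int|p'|\le C$.
\item[(b)] $\E|Z_1|^a\le C$ for $a=\min\{\alpha,1\}/2$.
\item[(c)] $\PP(|Z_1|>t)\asymp t^{-\alpha}$ for $t_0\le t\le q^{1/\alpha}/4$, where $t_0$ is a constant.
\end{enumerate}
\end{lemma}

\begin{proof}
On $|y|<q^{1/\alpha}$, the measure $\nu_q$ satisfies the density bounds of Assumption~\ref{ass}. Thus the characteristic function $\chi$ of $Z'$ satisfies $|\chi(u)|\le Ce^{-c|u|^\alpha}$ and $|\chi'(u)|\le C|u\chi(u)|$. By Plancherel's identity, the density $p_0$ of $Z'$ has $\int(1+y^2)p_0'(y)^2dy\le C$. The Cauchy--Schwarz inequality gives $\int|p_0'|\le C$, and convolution gives (a).

For (b), we have $\E(Z')^2\le C$ and $\E|Z''|^a\le\int_{|y|>1}|y|^a\nu_q(dy)\le C$.

For (c), a jump larger than $t$ in absolute value occurs with probability at most $Ct^{-\alpha}$. The remaining jumps contribute a mean of size at most $C\int_1^ty^{-\alpha}dy\le t/2$ and a variance of at most $Ct^{2-\alpha}$. Chebyshev's inequality gives the upper bound. For the lower bound, consider the event that $|Z'|\le t$ and that $Z''$ consists of a single jump, of absolute value above $2t$.
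\end{proof}

\section{The Optimal Estimator}\label{sec:main}

The estimator fits a Lipschitz function to finitely many estimated moments of $g$ and uses it as a control variate. A separate importance sampling term handles the tails. The next definition lists the ingredients.

\begin{definition}\label{def:scheme}
An \emph{$(\eta,D)$-scheme} consists of random vectors $\bar X,\hat X$, defined on the same probability space as $X$, and a nonzero finite-dimensional subspace $V$ of $L^2$, such that:
\begin{enumerate}
\item[(i)] $\E\|X-\bar X\|\le\eta$;
\item[(ii)] $\hat X$ takes at most $D$ values, and $\dim V\cdot\E\|\bar X-\hat X\|^2\le D\eta^2$;
\item[(iii)] $\dist(g(\bar X),V)^2\le\frac12\|g(\bar X)\|_2^2+\eta^2$ for every $g\in\mcG$.
\end{enumerate}
\end{definition}

Condition (iii) does not require $V$ to approximate Lipschitz functions well. It only requires that a Lipschitz function be small whenever its projection on $V$ is small.

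\subsection{Variance of the Estimator}

\begin{lemma}\label{lem:est}
Given an $(\eta,D)$-scheme and an integer $m\ge D$, there is an unbiased estimator of $\E g(X)$ that uses at most $5m$ evaluations and has variance at most $29\eta^2/m$ for every $g\in\mcG$.
\end{lemma}

\begin{proof}
Let the entries of the random vector $\phi$ be an orthonormal basis of $V$. Set $\kappa:=|\phi|^2/\dim V$ and $a(g):=\E[g(\bar X)\phi]$. Evaluate $g$ at the values of $\hat X$. Draw $\omega_1,\dots,\omega_m$ independently from $\kappa\,d\PP$, as in optimally weighted least squares (Cohen and Migliorati, 2017), and set
\[
\hat a:=\E[g(\hat X)\phi]+\frac1m\sum_{s=1}^m\frac{(g(\bar X)-g(\hat X))\phi}{\kappa}(\omega_s).
\]
This is an unbiased estimate of $a(g)$. By (ii), $\E|\hat a-a(g)|^2\le m^{-1}\dim V\cdot\E\|\bar X-\hat X\|^2\le\eta^2$.

Fix a sequence in $\mcG$ that is dense for the seminorm $\|g(\bar X)\|_2$. Let $\hat g$ be its first member that minimizes $|a(\cdot)-\hat a|$ over $\mcG$ to within $\eta$. Then $|a(g)-a(\hat g)|\le2|\hat a-a(g)|+\eta$. Apply (iii) to $(g-\hat g)/2\in\mcG$ to get
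\[
\|(g-\hat g)(\bar X)\|_2^2\le2|a(g)-a(\hat g)|^2+8\eta^2 .
\]
The right side has expectation at most $28\eta^2$.

Finally, let $\Delta:=\|X-\bar X\|$. Independently draw $\omega_s'$ from $\PP$ and $\omega_s''$ from $\Delta\,d\PP/\E\Delta$, and return
\[
\tilde f:=\int\hat g(\bar X)\,d\PP+\frac1m\sum_{s=1}^m(g-\hat g)(\bar X(\omega'_s))+\frac{\E\Delta}m\sum_{s=1}^m\frac{g(X)-g(\bar X)}{\Delta}(\omega_s'').
\]
The last term is omitted if $\E\Delta=0$. Given $\hat g$, the estimator is unbiased. The ratios in the last sum lie in $[-1,1]$, so the variance is at most $28\eta^2/m+\eta^2/m$.
\end{proof}

We need two schemes. The first serves when $n$ is at least exponential in $q$.

\begin{lemma}\label{lem:dense}
For every $\delta\in(0,1]$ there is a $\big(C\delta q^{-1-1/\alpha},(C/\delta)^q\big)$-scheme.
\end{lemma}

\begin{proof}
Let $p_r$ be the largest function below $p$ that is constant on the cells of the grid $\delta2^{-r}\ZZ$, and let $p_{-1}=0$. Then $p=\sum_{r\ge0}(p_r-p_{r-1})$, and $\int(p-p_r)\le C2^{-r}$ by Lemma~\ref{lem:incr}(a). The uniform density on a cell $[y,y+w]$ is the average of $2(x-y)/w^2$ and $2(y+w-x)/w^2$, both of which are $w$-strongly log-concave. We can therefore attach to each $Z_j$ a label $\ell_j=(r,y,\pm)$ such that, given the labels, the $Z_j$ are independent and $\delta$-strongly log-concave.

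Set $\psi(\ell):=r+\log(2+|y|)$. Then $\sum_\ell e^{-2\psi(\ell)}\le C/\delta$, and $\E e^{c\psi(\ell_1)}\le C$ by Lemma~\ref{lem:incr}(b). For a large constant $C_0$, the event $\Omega_0:=\{\sum_j\psi(\ell_j)\le C_0q\}$ thus has probability at least $1-e^{-q}$. It contains at most $e^{2C_0q}(C/\delta)^q$ label vectors.

On $\Omega_0$, let $\bar X=X$, and obtain $\hat X$ by replacing each $Z_j$ with the left endpoint of its cell. Then $\|\bar X-\hat X\|\le\delta q^{1-1/\alpha}$. For each label vector, apply Lemma~\ref{lem:walk} to the conditional law, with $N=T=q$, $M=1$ and $w=\delta q^{-1/\alpha}$. This gives a space of dimension at most $e^{Cq}$ and an error of at most $C\delta q^{-1-1/\alpha}$.

Off $\Omega_0$ we quantize, as in Pierce's lemma (Graf and Luschgy, 2000). Let $b=(1+\beta)/2$, and let $\mathcal C$ be the union over $s\ge0$ of the grids $\delta2^{bs}\ZZ^q\cap[-2^s,2^s]^q$. The $s$-th grid has at most $(3\cdot2^{(1-b)s}/\delta)^q$ nonzero points, so $|\mathcal C|\le(C/\delta)^q$. Every $x$ is within $C\delta(1+\|x\|)^b$ of $\mathcal C$. Let $\bar X=\hat X$ be a point of $\mathcal C$ nearest to $X$. H\"older's inequality gives $\E\|X-\bar X\|\le C\delta e^{-cq}\le C\delta q^{-1-1/\alpha}$.

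Let $V$ be spanned by the conditional spaces, each extended by zero, and by the indicators of the events $\Omega_0^c\cap\{\hat X=x\}$. Then $\dim V\le(C/\delta)^q$, and (i)--(iii) hold. The extra factor $q^4$ in (ii) is absorbed in $C^q$.
\end{proof}

For the second scheme we split the process by jump size. Fix $\rho\in(0,1)$ and set $h_l:=\rho^l$ for $l\ge0$. Let $\chi_l$ be the piecewise linear hat function with support $[\rho^2h_l,h_l]$ and value $1$ at $\rho h_l$. Then $\sum_l\chi_l\le1$, with equality on $(0,\rho]$. On the support of $\chi_l$ we have, in the sense of distributions,
\[
(\log(\chi_l\nu))''\le\big(C\rho^{-4}-(1-\rho)^{-2}\big)h_l^{-2}.
\]
We take $\rho$ so close to $1$ that $\nu_l:=\chi_l\nu$, once normalized, is $h_l$-strongly log-concave. Its mass is $J_l\asymp h_l^{-\alpha}$. We do the same on $(-1,0)$, omit a side on which $\nu$ vanishes, and from now on let $l$ run over the components of both signs.

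Let $N^l$ be a Poisson process of rate $J_l$, and let $S^l$ be a random walk with step law $\nu_l/J_l$, all independent. They carry the \emph{times} and the \emph{sizes} of the jumps of component $l$. The L\'evy--It\^o decomposition gives
\[
X=B+Y,\qquad Y_j=\sum_l\Big(S^l_{N^l(j/q)}-\E S^l_{N^l(j/q)}\Big),
\]
where $B$ is sampled from an independent compound Poisson process with drift. The jumps of $Y$ are bounded, so $\E\|Y\|^4\le C$.

Fix a component $l$. For a dyadic interval $I\subset(0,1]$, let $E_I$ average over the positions of the arrivals of $N^l$ in $I$, keeping their number and everything else fixed. The $E_I$ are commuting orthogonal projections, and $E_IE_{I'}=E_I$ when $I'\subset I$. The next lemma is the central estimate.

\begin{lemma}\label{lem:times}
Suppose that $2h_l\le\rho$. Let $K$ be a power of two and set $R:=J_l/K$. On an extension of the probability space there is a binomial variable $Q_K$, with $K$ trials and success probability at most $2e^{-cR}$, such that $G=g(Y)$ satisfies
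\[
\sum_{|I|=1/K}\|G-E_IG\|_2^2\le Ch_l\sqrt R\,\|G\|_2+\E[G^2Q_K]\qquad\text{for every }g\in\mcG .
\]
\end{lemma}

\begin{proof}
By mollification we may assume that $g$ is continuously differentiable, so that $\sum_j|\partial_jg|\le1$. By symmetry we may assume that the component is positive. Write $h=h_l$.

For a small constant $c_0$, the density $\pi:=c_0h^{-1-\alpha}\mathbf 1_{(0,2h]}$ lies below the L\'evy density of $Y$. Independently mark each jump of size $x$ as \emph{mobile} with probability $\pi(x)/\nu(x)$. The mobile jumps have uniform sizes on $(0,2h]$ and are independent of the other jumps. Each jump of component $l$ is mobile with probability at least $c$. A mobile jump of size below $\rho^2h$ is called a \emph{helper}. Helpers do not belong to component $l$.

Let $\mathcal P_I$ be the set of jumps in $I$ that are mobile or belong to component $l$. Call $I$ \emph{good} if $|\mathcal P_I|\le C_1R$ and $I$ contains at least $c_1R$ helpers. Both counts are Poisson with means of order $R$. For suitable $C_1$ and $c_1$, each interval is therefore bad with probability at most $2e^{-cR}$, independently of the others. Let $Q_K$ be the number of bad intervals.

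\smallskip\noindent\textbf{Step 1: a motion that preserves the law.}
Fix $I$. If it contains more than $C_1R$ mobile jumps, do nothing. Otherwise, pair them uniformly at random, leaving one out if their number is odd. Call a pair \emph{short} if its total size $z$ is at most $2h$. Given $z$, the first size in a short pair is uniform on $(0,z)$. We may write it as $z\,\Theta(U)$, where $U$ is uniform on $\RR/2\ZZ$ and $\Theta$ is the distance to $2\ZZ$.

For $s\in[0,2]$, give the two jumps of each short pair the sizes
\[
z\,\Theta(U+s)\qquad\text{and}\qquad z-z\,\Theta(U+s).
\]
When a size reaches zero, replace the time of that jump with a fresh uniform point of $I$. Let $Y^s$ be the resulting vector, which is a continuous and piecewise linear function of $s$. Each size vanishes exactly once. Thus $Y^0=Y$, while $Y^2$ has the original sizes and fresh times for all jumps in short pairs.

For fixed $s$, the points $U+s$ are independent and uniform. The current times are uniform and independent of them. Hence $Y^s$ has the law of $Y$. Moreover, the signs $\Theta'(U+s)$ are independent, symmetric, and independent of the current times and sizes. Passing size between two times in $I$ changes $Y_j$ only if $j/q\in I$.

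Apply these facts to $\psi:=g|g|$. The derivative of $\psi(Y^s)$ is a sum of at most $C_1R$ terms with independent signs, each bounded by $2h\sum_{j/q\in I}|\partial_j\psi(Y^s)|$. Averaging over the signs, integrating in $s$, and using \eqref{eq:square}, we obtain
\begin{equation}\label{eq:loop}
\E\big(g(Y^0)-g(Y^2)\big)^2\le Ch\sqrt R\ \E\Big[|G|\sum_{j/q\in I}|\partial_jg(Y)|\Big].
\end{equation}

\smallskip\noindent\textbf{Step 2: comparison with $E_I$.}
Let $G'$ be the average of $G$ when the jumps of component $l$ in $I$ receive independent uniform times in $I$, each keeping its size. Then $G'$ depends on these jumps only through the set of their sizes. Hence $E_IG'=G'$, and $\|G-E_IG\|_2\le\|G-G'\|_2$.

Condition on all jumps outside $\mathcal P_I$, and on the sizes and components of those in $\mathcal P_I$. This determines whether $I$ is good. It does not reveal the pairing, or which jumps of component $l$ in $I$ are mobile. Conditionally, the times of the jumps in $\mathcal P_I$ are independent and uniform. They are also independent of the set $\mathcal H$ of jumps in short pairs.

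Suppose that $I$ is good. A given jump of component $l$ is mobile with probability at least $c$, and is then paired with a helper with probability at least $c_1/C_1$. Such a pair is short. Let $G=\sum_{A\subset\mathcal P_I}G_A$ be the Hoeffding (ANOVA) decomposition in the times. The difference $G-G'$ is the sum of the terms for which $A$ meets component $l$. Under the conditional law, therefore,
\[
\tfrac12\E\big(g(Y^0)-g(Y^2)\big)^2=\sum_A\PP(A\cap\mathcal H\ne\emptyset)\,\E G_A^2\ge c\,\E(G-G')^2 .
\]
If $I$ is bad, we use $\E(G-G')^2\le\E G^2$, again under the conditional law. Remove the conditioning, apply \eqref{eq:loop}, and sum over $I$.
\end{proof}

\begin{lemma}\label{lem:sparse}
For every integer $1\le k\le q$ there is a $\big(Ck^{-1-1/\alpha},e^{C\varphi(k)}\big)$-scheme.
\end{lemma}

\begin{proof}
Set $\eta:=k^{-1-1/\alpha}$. We first construct a space $V_0$ of functions of $(N^l,S^l)_l$ such that
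\begin{equation}\label{eq:V0}
\dim V_0\le e^{C\varphi(k)},\qquad\dist(G,V_0)^2\le\tfrac12\|G\|_2^2+C\eta^2\quad\text{for all }G=g(Y),\ g\in\mcG .
\end{equation}
We will add the constants to $V_0$. We may thus assume that $\E G=0$, so that $\|G\|_4\le C$.

We choose one subspace for each of the independent factors $N^l$ and $S^l$, and take their tensor product. The \emph{error} of a factor is the $L^2$ distance moved by $G$ when that factor alone is projected. These projections commute, so the squared distance to the tensor product is at most the sum of the squared errors.

Call a quantity \emph{negligible} if it is at most $Ck^Ce^{-ck^{1/4}}$. If $\PP(A)$ is negligible, then so is $k^C\E[G^2;A]$, by the Cauchy--Schwarz inequality. There will be $\mcO(\log^2(2k))$ negligible terms, and their sum is $\mcO(\eta^2)$.

Set $\gamma:=1/\alpha-1/2>0$ and $u=u_l:=J_l/k$. Then $h_l\asymp(ku)^{-1/\alpha}$ and $u\ge c/k$. For each sign, the $u_l$ are comparable to a geometric sequence. Let $u_0$ be a large constant.

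\smallskip\noindent\textbf{Case $u\le u_0$.}
Let $N:=\lceil8k\sqrt{u_0u}\rceil$. Since $N\ge8J_l$ and $N\ge c\sqrt k$, the probability $\PP(N^l(1)>N)\le e^{-N}$ is negligible. For the times, take all functions of $(N^l(j/q))_{j\le q}$ that vanish when $N^l(1)>N$. The dimension is $\binom{q+N}N$ and the error is negligible.

For the sizes, condition on all other factors. When $N^l(1)\le N$, the variable $G$ is a $1$-Lipschitz function of $(S^l_1,\dots,S^l_N)$. Apply Lemma~\ref{lem:walk} with $T=N$ and $M=\lceil u^{-1-1/\alpha}\rceil$. The error is at most $Ch_l/(NM)\le C\eta\sqrt u$, plus a negligible term.

The logarithms of both dimensions are at most $C\sqrt u\,(1+|\log u|)\varphi(k)$.

\smallskip\noindent\textbf{Case $u_0<u\le k^{3/(2\gamma)}$.}
Set $T:=ku^{-\gamma/3}\ge\sqrt k$, and note that
\begin{equation}\label{eq:scale}
h_l\sqrt{J_l}\,T^{-3/2}\asymp\eta\,u^{-\gamma/2}.
\end{equation}
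For the sizes, apply Lemma~\ref{lem:walk} with $N=\lceil8J_l\rceil$ and $M=1$. The dimension is at most $e^{CT}$. The error is at most $C\eta u^{-\gamma/2}$, plus a negligible term.

For the times, let $R_0:=u^{\min\{\gamma/6,1\}}$. Let $\mathcal D$ be the family of dyadic intervals of length $1/K$, where $K$ runs over the powers of two in $(T/2,J_l/R_0]$. There is at least one such $K$, and there are $\mcO(\log u)$ of them. Lemma~\ref{lem:times} applies to each if $u_0$ is large. With $b:=Tu^{-\gamma/6}\ge k^{1/4}$, we have $K/b\le u^{1+\gamma/2}$. For large $u_0$ this gives
\[
\PP(Q_K\ge b)\le\big(2eKe^{-cR_0}/b\big)^b\le e^{-b}.
\]

Decompose $G$ orthogonally as $\sum_{\mcT\subset\mathcal D}G_\mcT$, where
\[
G_\mcT:=\prod_{I\in\mcT}(1-E_I)\prod_{I\in\mathcal D\setminus\mcT}E_I\,G .
\]
Then $\sum_\mcT|\mcT|\,\|G_\mcT\|_2^2=\sum_{I\in\mathcal D}\|G-E_IG\|_2^2$. Lemma~\ref{lem:times} and \eqref{eq:scale} give, up to negligible terms,
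\begin{equation}\label{eq:tree}
\Big\|G-\sum_{|\mcT|\le T}G_\mcT\Big\|_2^2\le C\eta u^{-\gamma/2}\|G\|_2+Cu^{-\gamma/6}(\log u)\|G\|_2^2,
\end{equation}
where $C$ does not depend on $u_0$.

We now count the functions of $N^l$ that are needed to express the retained terms. A term $G_\mcT$ vanishes unless $\mcT$ contains, with each interval, all its ancestors in $\mathcal D$. For such a $\mcT$ with $|\mcT|\le T$, consider the maximal intervals of $\mathcal D\setminus\mcT$, together with the intervals of $\mcT$ that lie on the finest level of $\mathcal D$. They partition $(0,1]$ into at most $2T$ pieces.

The variable $G$ depends on an arrival time $t$ only through its monitoring period $\lceil qt\rceil$. The variable $G_\mcT$ is also invariant under $E_I$ for every $I\in\mathcal D\setminus\mcT$. Hence $G_\mcT$ depends on $N^l$ only through the following \emph{record}: the number of arrivals in each piece, and the monitoring periods of the arrivals in each piece that belongs to $\mcT$.

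There are at most $e^{CT\log u}$ subsets of $\mathcal D$ with at most $T$ elements. Let $\Omega_l$ be the event that $N^l(1)\le8J_l$ and that every family of at most $T$ finest intervals contains at most $16TR_0$ arrivals. The mean number of arrivals in a finest interval is below $2R_0$. A union bound gives
\[
\PP(\Omega_l^c)\le e^{-8J_l}+e^{CT\log u-16TR_0},
\]
which is negligible for large $u_0$. A finest interval meets at most $2q/k+2$ monitoring periods. On $\Omega_l$, a record therefore takes at most $e^{CT\log u}(2q/k+2)^{16TR_0}$ values.

For the factor $N^l$, take the span over all retained $\mcT$ of the functions of the record, multiplied by $\mathbf 1_{\Omega_l}$. The logarithm of its dimension is at most $Cu^{-\gamma/6}\varphi(k)$. Its squared error is bounded by the right side of \eqref{eq:tree}, up to negligible terms.

\smallskip\noindent\textbf{Case $u>\max\{u_0,k^{3/(2\gamma)}\}$.}
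Treat all these components as a single factor and take the constants. By Doob's inequality, the squared error is at most $4\sum_lJ_lh_l^2\le C\sum_l(ku_l)^{-2\gamma}\le C\eta^2$.

\smallskip
Now sum over the components. The logarithms of the dimensions add up to at most $C\varphi(k)$. For large $u_0$, the coefficients of $\|G\|_2^2$ in \eqref{eq:tree} add up to at most $1/4$. The total squared error is then at most $\frac14\|G\|_2^2+C\eta\|G\|_2+C\eta^2$, which proves \eqref{eq:V0}.

It remains to treat $B$. Let $N_B$ be the number of its jumps and $\Sigma$ the sum of their absolute values, so that $\E\Sigma^\beta<\infty$. If $N_B\le\sqrt k$ and $\Sigma\le\eta^{-1/(\beta-1)}$, round each jump towards zero to a multiple of $\eta$. Otherwise, delete all the jumps. Call the resulting vector $\hat X$. It takes at most $(Cqk^C)^{\sqrt k}\le e^{C\varphi(k)}$ values, and
\[
\E\|B-\hat X\|\le\eta\,\E N_B+\eta\,\E\Sigma^\beta+\E[\Sigma;N_B>\sqrt k]\le C\eta .
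\]
Set $\bar X:=\hat X+Y$, and let $V$ be the tensor product of $V_0$ with the functions of $\hat X$. Conditions (i) and (ii) follow, since $\eta^{-2}\le e^{C\varphi(k)}$. Condition (iii) is \eqref{eq:V0} applied to $g(\hat X+\cdot)$, conditionally on $\hat X$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\ge5$, $q\ge1$ and $k=k(n,q)$. There is an unbiased estimator of $\E g(X)$ that uses at most $n$ evaluations and has variance at most $Cn^{-1-2/q}k^{-2-2/\alpha}$ for every $g\in\mcG$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:est} with $m=\lfloor n/5\rfloor$. Let $C_0$ be a large constant. If $n\ge C_0^q$, then $k=q$, and we use Lemma~\ref{lem:dense} with $\delta=C_0n^{-1/q}$.

Otherwise $n^{-2/q}\ge C_0^{-2}$, and it suffices to obtain the variance $Cn^{-1}k^{-2-2/\alpha}$. Let $t>0$ be a small constant. If $k$ exceeds a large constant, use Lemma~\ref{lem:sparse} with $\lfloor tk\rfloor$ in place of $k$. By \eqref{eq:phi}, it has $D\le\sqrt n\le m$. For the remaining values of $k$, take $\bar X=\hat X=0$ and let $V$ be the constants. This is a $(C,1)$-scheme.
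\end{proof}

\subsection{Optimality}

The lower bound uses the disjoint bump functions of Bakhvalov (1959). We work with $Z=(Z_1,\dots,Z_q)$, which is a $2q^{1/\alpha}$-Lipschitz function of $X$.

\begin{lemma}\label{lem:bump}
Let $b\in\mcG$ be bounded and nonnegative, and let it vanish on the boundaries of the disjoint open sets $U_1,U_2,\dots$ Set $\mu_i:=\E[b(Z);Z\in U_i]$ and $\mu:=\sum_i\mu_i$. If $\mu_i\le\mu/(4n)$ for all $i$, then $v(n,q)\ge cq^{-2/\alpha}\mu^2/n$.
\end{lemma}

\begin{proof}
Greedily form $2n$ disjoint groups of the sets $U_i$, each with a total $\mu_i$ in $[\mu/(4n),\mu/(2n)]$. Restrict $b$ to each group and scale it down. This gives functions $b_1,\dots,b_{2n}$ with $\E b_i(Z)=\mu/(4n)$, at most one of which is nonzero at any point. Every sum $\sum_i\sigma_ib_i$ with $\sigma_i\in\{0,1\}$ belongs to $\mcG$, because $b$ vanishes on the boundaries.

Draw $P$ uniformly from $[0,1]$, and then draw the $\sigma_i$ as independent Bernoulli$(P)$ variables. Each evaluation reveals at most one $\sigma_i$, and we may suppose that exactly $n$ are revealed. The posterior variance of $P$ then has mean $1/(6(n+2))$. The posterior variance of $\sum_i\sigma_i$ is at least $n^2$ times that of $P$. The Bayes risk is therefore at least $\mu^2/(288n)$. Dividing the functions by $2q^{1/\alpha}$ makes them $1$-Lipschitz in $X$.
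\end{proof}

We separate two regimes, which are also used in Section~\ref{sec:comp}. Fix a small constant $c_*$ and then a large constant $C_*$. Set $k':=C_*(k+1)$, where $k=k(n,q)$. In the \emph{dense regime}, $k'>c_*q$, so $k\asymp q$.

In the \emph{sparse regime}, $k'\le c_*q$, so $\varphi(k+1)>\log n$. Set $h:=(q/k')^{1/\alpha}$. By Lemma~\ref{lem:incr}(c) and Chebyshev's inequality, there is an integer $m\asymp k'$ such that
\begin{equation}\label{eq:tails}
p_*:=\PP(|Z_1|>h/2)\le Ck'/q,\qquad\PP\big(\#\{j:|Z_j|>2h\}\ge m\big)\ge3/4 .
\end{equation}
The constants here do not depend on $c_*$ or $C_*$. For small $c_*$, \eqref{eq:phi} gives
\begin{equation}\label{eq:small}
(4p_*)^{m/2}\le e^{-c\varphi(k')}\le n^{-cC_*/\log(eC_*)}.
\end{equation}
By the choice of $C_*$, the right side is below any prescribed constant multiple of $1/n$.

\begin{theorem}\label{thm:lower}
For all $n\ge5$ and $q\ge1$, we have $v(n,q)\ge cn^{-1-2/q}k^{-2-2/\alpha}$.
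\end{theorem}

\begin{proof}
\textbf{Dense regime.} Let the $U_i$ be the open cubes of a shifted grid of side $\delta$, and let $b$ be the distance to their boundaries. For a uniform random shift, the mean of $\mu$ is $\delta/(2(q+1))$. Fix a shift that attains at least this value. By Lemma~\ref{lem:incr}(a), $\mu_i\le\delta(C\delta)^q$. Lemma~\ref{lem:bump} thus applies with $\delta=cn^{-1/q}$ and gives the claim.

\smallskip\noindent\textbf{Sparse regime.} For $\tau\in[h,2h]$, set $b(z):=\min\{h/k',\min_j||z_j|-\tau|\}$. For each $A\subset\{1,\dots,q\}$ with $|A|\ge m$, let
\[
U_A:=\{z:\ |z_j|>\tau\text{ for }j\in A,\ \ |z_j|<\tau\text{ for }j\notin A\}.
\]
If $\tau$ is uniform and $c_1$ is a small constant, then $\PP(b(Z)<c_1h/k')\le2c_1qp_*/k'\le1/4$. By \eqref{eq:tails}, some $\tau$ therefore gives $\mu\ge c_1h/(2k')$. Each $U_A$ contributes at most $p_*^mh/k'$, so Lemma~\ref{lem:bump} applies by \eqref{eq:small}. It yields $v(n,q)\ge cn^{-1}(k')^{-2-2/\alpha}$.
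\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}. The result carries over to the independent factors on which multivariate L\'evy models are often built.

\begin{corollary}
Let $X\in\RR^{pq}$ collect the values at the dates $j/q$ of $p$ independent processes, each satisfying Assumption~\ref{ass} with the same $\alpha$. The minimax mean squared error has order $n^{-1-2/(pq)}k(n,q)^{-2-2/\alpha}$, with constants that may also depend on $p$.
\end{corollary}

\begin{proof}
In Lemma~\ref{lem:sparse}, pool the components of all $p$ processes. In Lemma~\ref{lem:dense}, label all $pq$ increments, quantize in $\RR^{pq}$, and take the tensor product of the $p$ spaces from Lemma~\ref{lem:walk}. This gives $D=(C/\delta)^{pq}$. In Theorem~\ref{thm:lower}, use cubes in $\RR^{pq}$ in the dense regime, and the first process alone in the sparse regime.
\end{proof}

\subsection{Complexity}

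We return to problem \eqref{eq:opt}. A standard analysis of linear interpolation models converts the variance bound into a sample complexity bound.

\begin{corollary}\label{cor:opt}
Let $f$ be bounded below, with a $\kappa$-Lipschitz gradient. For sufficiently small $\epsilon>0$, set $k_\epsilon:=k(\lceil1/\epsilon\rceil,q)$. A derivative-free method returns $\hat\theta$ with $\E|\nabla f(\hat\theta)|^2\le\epsilon^2$ after
\[
W_\epsilon=\mcO\Big(\epsilon^{-2}\big(\epsilon^{-4}k_\epsilon^{-2-2/\alpha}\big)^{q/(q+2)}\Big)
\]
evaluations of $F$. The constant depends on $d$, $\kappa$, $f(\theta_0)-\inf f$ and the law of $L$, but not on $q$.
\end{corollary}

\begin{proof}
Set $\Delta:=\epsilon/(\kappa\sqrt d)$. At the iterate $\theta_t$, estimate $f$ independently at $\theta_t$ and at $\theta_t+\Delta e_i$ for $i\le d$. Use Theorem~\ref{thm:upper} with $n$ equal to a large multiple of $(\epsilon^{-4}k_\epsilon^{-2-2/\alpha})^{q/(q+2)}$. Since $k_\epsilon\le\log\lceil1/\epsilon\rceil$, we have $n\ge\lceil1/\epsilon\rceil$ and hence $k(n,q)\ge k_\epsilon$. Each variance is then at most $\epsilon^2\Delta^2/(8d)$.

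The gradient $g_t$ of the linear interpolant satisfies
\[
\E|g_t-\nabla f(\theta_t)|^2\le d\kappa^2\Delta^2/4+\epsilon^2/4=\epsilon^2/2 .
\]
The step $\theta_{t+1}=\theta_t-g_t/\kappa$ gives
\[
|\nabla f(\theta_t)|^2\le2\kappa\big(f(\theta_t)-f(\theta_{t+1})\big)+|g_t-\nabla f(\theta_t)|^2 .
\]
Sum over $0\le t\le\lceil4\kappa(f(\theta_0)-\inf f)/\epsilon^2\rceil$, and return a uniformly chosen iterate.
\end{proof}

For fixed $q$, the exponent of $1/\epsilon$ is $(6q+4)/(q+2)$. Amici et al.\ (2026) obtain approximately $(8q+4)/(q+2)$ in their most favorable case, which has bounded support. The two guarantees differ in kind: theirs is almost sure, whereas ours is in mean square and uses known constants. We do not claim that $W_\epsilon$ is optimal among all optimization algorithms.

\subsection{Comparison with Stratified Sampling}\label{sec:comp}

A stratified estimator partitions the underlying probability space into events of probabilities $p_s>0$. It independently draws $n_s\ge1$ points from each, with $\sum_sn_s\le n$. Its variance is $\sum_sp_s^2\sigma_s^2/n_s$, where $\sigma_s^2$ is the conditional variance of $g(X)$ in stratum $s$. The next theorem applies to strata of any shape, including those obtained from inverse transforms, bridges, principal components or quantizers.

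\begin{theorem}\label{thm:strat}
Let $n\ge5$. For every partition into at most $n$ strata there is a $g\in\mcG$ such that, for every allocation, the variance is at least $cn^{-1-2/q}k^{-2/\alpha}$.
\end{theorem}

\begin{proof}
Choose stratum $s$ with probability $p_s$ and draw two independent points from it. Let $Z,\tilde Z$ be their rescaled increments. For $\psi\in\mcG$, the function $g=\psi(Z)/(2q^{1/\alpha})$ is $1$-Lipschitz in $X$. By the Cauchy--Schwarz inequality, its variance under any allocation is at least
\begin{equation}\label{eq:neyman}
\frac1n\Big(\sum_sp_s\sigma_s\Big)^2\ge\frac{\big(\E|\psi(Z)-\psi(\tilde Z)|\big)^2}{8nq^{2/\alpha}} .
\end{equation}
Moreover, for any measurable family of sets $U_z\subset\RR^q$, summing over the strata gives
\begin{equation}\label{eq:pair}
\PP(\tilde Z\in U_Z)\le n\sup_z\PP(\tilde Z\in U_z).
\end{equation}

\smallskip\noindent\textbf{Dense regime.} Let $U_z$ be the $\ell^1$ ball of radius $q\delta$ around $z$. Its probability is at most $(C\delta)^q$. For $\delta=cn^{-1/q}$, \eqref{eq:pair} gives $\E\sum_j|Z_j-\tilde Z_j|\ge q\delta/2$. Hence $\E|Z_j-\tilde Z_j|\ge\delta/2$ for some $j$. Take $\psi(z)=z_j$ in \eqref{eq:neyman}.

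\smallskip\noindent\textbf{Sparse regime.} Let $A(z)$ consist of the first $m$ indices with $|z_j|>2h$, whenever that many exist. Let $\tilde A:=\{j:|\tilde Z_j|>h\}$. For fixed $z$,
\[
\PP\big(|A(z)\cap\tilde A|\ge m/2\big)\le(4p_*)^{m/2}\le1/(8n).
\]
By \eqref{eq:tails}, \eqref{eq:pair} and Markov's inequality, the following holds with probability at least $3/8$: the set $A(Z)$ is defined, $|A(Z)\setminus\tilde A|\ge m/2$, and $|\tilde A|\le Ck'$.

Let $\Gamma$ contain each index independently with probability $1/k'$, and set
\[
\psi_\Gamma(z):=\max_{j\in\Gamma}\min\{(|z_j|-h)_+,h\},
\]
with $\psi_\emptyset=0$. On the event above, $\Gamma$ meets $A(Z)$ and avoids $\tilde A$ with probability at least $c$. In that case $\psi_\Gamma(Z)=h$ and $\psi_\Gamma(\tilde Z)=0$. Thus some $\Gamma$ has $\E|\psi_\Gamma(Z)-\psi_\Gamma(\tilde Z)|\ge ch$, and \eqref{eq:neyman} is at least $cn^{-1}(k')^{-2/\alpha}$.
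\end{proof}

Table~\ref{tab} lists the resulting orders in three ranges of $q$.

\begin{table}[ht]
\centering
\caption{Orders of the worst-case mean squared error with $n$ evaluations.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Dimension & $k$ & Optimal & Stratified (lower bound)\\
\midrule
$q\le\log n$ & $q$ & $n^{-1-2/q}q^{-2-2/\alpha}$ & $n^{-1-2/q}q^{-2/\alpha}$\\
$(\log n)^2\le q\le n$ & $\frac{\log n}{\log q}$ & $n^{-1}\big(\frac{\log q}{\log n}\big)^{2+2/\alpha}$ & $n^{-1}\big(\frac{\log q}{\log n}\big)^{2/\alpha}$\\
$q\ge n$ & $1$ & $n^{-1}$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Implementation}\label{sec:impl}

The evaluation points in Lemma~\ref{lem:est} do not depend on $g$. They can be generated in advance and evaluated in parallel, and one scheme serves every decision vector $\theta$. The only nonlinear step is the fit of $\hat g$, which is a convex problem over $\mcG$.

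Our bounds do not count the work needed to construct $V$, to sample from the tilted laws, or to fit and integrate $\hat g$. The constants are also not optimized. The estimator therefore shows what is attainable per evaluation, and we make no claim about its running time.

\section{Conclusions}\label{sec:concl}

We have determined the minimax mean squared error for Lipschitz functions of a discretely monitored pure-jump L\'evy process, uniformly in the sample size and the number of dates. The order depends on the process only through the index of its small jumps. Improvements on the order $1/n$ persist far beyond $q\approx\log n$ and end when $q$ becomes a power of $n$. Stratification misses the optimum by at least the square of the effective dimension.

Three questions remain open here. The first is to find a fast estimator with the same guarantee, preferably a linear one. The second is the boundary case $\alpha=0$, which includes the variance gamma process. The third is the sharp rate for continuously monitored functions that are Lipschitz in an $L^p$ norm, where small shifts of the jump times have small effects.

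\begin{thebibliography}{99}\small
\bibitem{} Adcock, B., Griebel, M., Maier, G., 2024. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
\bibitem{} Amici, G., Shashaani, S., Jain, P., 2026. Stratified adaptive sampling for derivative-free stochastic trust-region optimization. arXiv:2604.00178.
\bibitem{} Aurzada, F., Dereich, S., 2009. The coding complexity of L\'evy processes. Found. Comput. Math. 9, 359--390.
\bibitem{} Bakhvalov, N.S., 1959. On the approximate calculation of multiple integrals. English translation: J. Complexity 31 (2015), 502--516.
\bibitem{} Bizeul, P., Klartag, B., 2025. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
\bibitem{} Caffarelli, L.A., 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys. 214, 547--563.
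\bibitem{} Cohen, A., Migliorati, G., 2017. Optimal weighted least-squares methods. SMAI J. Comput. Math. 3, 181--203.
\bibitem{} Corlay, S., Pag\`es, G., 2015. Functional quantization-based stratified sampling methods. Monte Carlo Methods Appl. 21, 1--32.
\bibitem{} Creutzig, J., Dereich, S., M\"uller-Gronbach, T., Ritter, K., 2009. Infinite-dimensional quadrature and approximation of distributions. Found. Comput. Math. 9, 391--429.
\bibitem{} Dereich, S., Heidenreich, F., 2011. A multilevel Monte Carlo algorithm for L\'evy-driven stochastic differential equations. Stochastic Process. Appl. 121, 1565--1587.
\bibitem{} Dereich, S., M\"uller-Gronbach, T., Ritter, K., 2006. Infinite-dimensional quadrature and quantization. arXiv:math/0601240.
\bibitem{} Efron, B., 1965. Increasing properties of P\'olya frequency functions. Ann. Math. Statist. 36, 272--279.
\bibitem{} Graf, S., Luschgy, H., 2000. Foundations of Quantization for Probability Distributions. Springer.
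\bibitem{} Ha, Y., Shashaani, S., Pasupathy, R., 2024. Complexity of zeroth- and first-order stochastic trust-region algorithms. arXiv:2405.20116.
\bibitem{} Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. In: Probability and Analysis, Lecture Notes in Math. 1206. Springer.
\bibitem{} Sato, K., 1999. L\'evy Processes and Infinitely Divisible Distributions. Cambridge University Press.
\bibitem{} Saumard, A., Wellner, J.A., 2014. Log-concavity and strong log-concavity: a review. Statist. Surv. 8, 45--114.
\bibitem{} Schoutens, W., 2003. L\'evy Processes in Finance. Wiley.
\bibitem{} Shashaani, S., Hashemi, F.S., Pasupathy, R., 2018. ASTRO-DF: a class of adaptive sampling trust-region algorithms for derivative-free stochastic optimization. SIAM J. Optim. 28, 3145--3176.
\end{thebibliography}

\end{document}
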